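\documentclass[12pt, oneside, reqno]{amsart}
\usepackage{amsthm,amssymb,amsmath,amsfonts,a4wide}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{Theorem}{Theorem}
\renewcommand{\theTheorem}{\Alph{Theorem}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\id}{Id}

\begin{document}

\title[Optimal time of point capture]{On the optimal time of point capture in a linear differential game in Hilbert space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The pursuit evasion game $\dot x=Ax+Bu-Cv$ with target $x=0$ and $L^2$ constraints on both controls is solved for every generator $A$ of a strongly continuous semigroup on a Hilbert space and all bounded operators $B$, $C$. A necessary and sufficient condition for capture, a formula for the optimal pursuit time and optimal strategies of both players are obtained. For the block diagonal game in $\ell^2$ of Ruziboev, Mamayusupov, Ibragimov and Khaitmetov, their guaranteed pursuit time is shown to be optimal, and an evader with at least as much energy as the pursuer is shown to escape forever.
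\end{abstract}
\maketitle

\section{Introduction and statement of the problem}
Let $H$, $U$, $V$ be real Hilbert spaces, with norms denoted by $|\cdot|$. Let $A$ generate a strongly continuous semigroup $e^{tA}$ on $H$, and let $B:U\to H$, $C:V\to H$ be bounded linear operators. The subject of this paper is the game
\begin{equation}\label{eq:game}
\dot x=Ax+Bu-Cv,\qquad x(0)=x_0\ne0,
\end{equation}
in which the control $u$ of the pursuer and the control $v$ of the evader satisfy
\begin{equation}\label{eq:constr}
\int_0^\infty|u(t)|^2dt\le\rho^2,\qquad \int_0^\infty|v(t)|^2dt\le\sigma^2
\end{equation}
with given $\rho,\sigma>0$. The solution is the continuous function
\[
x(t)=x(t;u,v)=e^{tA}x_0+\int_0^te^{(t-s)A}\big(Bu(s)-Cv(s)\big)ds.
\]
The pursuer wants to achieve $x(t)=0$ as early as possible. The evader wants to prevent this, or else to delay it.

Our starting point is the work of Ruziboev, Mamayusupov, Ibragimov and Khaitmetov \cite{RMIK}. There $H=\ell^2$, $B=C=\id$ and $A=\diag(A_1,A_2,\dots)$. The matrices $A_i$ have bounded sizes, have eigenvalues with negative real parts, and are reduced to Jordan form by transformations with uniformly bounded condition numbers. The main theorem of \cite{RMIK} says that for $\rho>\sigma$ the pursuit can be completed within a certain time $\vartheta_1$. Three questions are left open there: whether evasion is possible before $\vartheta_1$, whether pursuit can be completed for all $\rho,\sigma>0$ (as the authors expect), and what happens for more general equations.

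The closest earlier results concern players who act through the same operator. In finite dimensions, Ibragimov, Azamov and Khakestari \cite{IAK} constructed optimal strategies for $\rho>\sigma$ and treated evasion for $\rho\le\sigma$, and Ibragimov \cite{I01} gave a criterion for capture from all initial points. In $\ell^2$, pursuit, evasion and optimal pursuit time have been studied for diagonal systems and for special $2\times2$ blocks, see for example \cite{JI,I13,IKHP}. For different control operators, the first absorption time \cite{PO}, Nikol'skii's direct method \cite{Nik} and the method of resolving functions \cite{CB} give sufficient conditions for capture in finite dimensions, also for more general targets. Games with several pursuers are considered in \cite{SRK,I01,IS,IFRP}.

We determine the outcome of \eqref{eq:game}, \eqref{eq:constr} for all $A$, $B$, $C$, $x_0$, $\rho$, $\sigma$, including the borderline cases. No spectral, stability or controllability assumption is made, and the operators $e^{tA}$ need not be invertible. To our knowledge, for general $B\neq C$ the formula for the optimal time is new even in $\RR^n$. Its source is the following observation. The evader can hold back part of the energy, and every unit held back obliges the pursuer to hold back $\kappa^2$ units, where $\kappa$ depends only on $B$ and $C$. Once this reserve is added to the cost, the open loop problem of the evader becomes concave, and its solution gives optimal strategies for both players.

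Several ingredients are borrowed. Strategies of the form $u=Kv+\omega$ belong to the direct method \cite{Nik}. Weighted differences of Gramians go back to the linear quadratic games of Ho, Bryson and Baron \cite{HBB}. Answering the effort of the pursuers with a lag is a known device in evasion problems, see \cite{IS}, and letting several pursuers exhaust the evader in turn is the idea of \cite{SRK}.

\section{Main results}\label{sec:main}
We write $\|w\|$ for the norm in $L^2(0,\infty)$ and $\|w\|_T$ for the norm in $L^2(0,T)$. Controls satisfying \eqref{eq:constr} are called \emph{admissible}.

\begin{definition}
A \textbf{strategy of the pursuer} is a map $v\mapsto u$ between admissible controls such that, for every $t$, the restriction of $u$ to $[0,t]$ depends only on the restriction of $v$ to $[0,t]$. \textbf{Pursuit can be completed} if some strategy ensures that for every admissible $v$ there is a finite $t$ with $x(t)=0$.
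\end{definition}

\begin{definition}
A \textbf{strategy of the evader} is a rule of the following kind. Put $t_0=0$. At time $t_n$, knowing $x(t_0),\dots,x(t_n)$, the evader chooses $t_{n+1}>t_n$ and the control $v$ on $[t_n,t_{n+1})$. If $t_n$ has a finite limit, then $v=0$ after that limit. The resulting $v$ must be admissible for every admissible $u$. \textbf{Evasion is possible} on an interval if some strategy ensures $x(t)\ne0$ on that interval for every admissible $u$.
\end{definition}

Thus the evader knows the data of the game and samples the state, but never observes $u$. A pair of strategies determines a unique pair of controls, by induction on $n$. Hence, if evasion is possible on an interval, no strategy of the pursuer guarantees capture in that interval.

The players are compared by means of the constant
\[
\kappa=\inf\{k\ge0:\ |C^*\psi|\le k|B^*\psi|\ \text{ for all }\psi\in H\}\in[0,\infty].
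\]
By the lemma of Douglas \cite{Dou}, $\kappa<\infty$ if and only if $\Ran C\subset\Ran B$, and in that case there is a bounded operator $K:V\to U$ with
\begin{equation}\label{eq:K}
C=BK,\qquad \|K\|=\kappa.
\end{equation}
For a bounded, self-adjoint, nonnegative operator $Q$ on $H$, invertible or not, we use the notation
\[
\la Q^{-1}z,z\ra=\sup_{\psi\in H}\big(2\la z,\psi\ra-\la Q\psi,\psi\ra\big)\in[0,\infty].
\]
Consider the Gramians
\[
Q(T)=\int_0^Te^{sA}BB^*e^{sA^*}ds,\qquad
Q_\lambda(T)=\int_0^Te^{sA}\big(BB^*-\lambda^{-1}CC^*\big)e^{sA^*}ds .
\]
The second one is nonnegative for $\lambda>\kappa^2$. The least energy needed to steer $z$ to $0$ in time $T$ when $v=0$ is $E(T,z)=\la Q(T)^{-1}e^{TA}z,e^{TA}z\ra$, see \eqref{eq:dual} below. Define
\begin{equation}\label{eq:F}
F(T)=\inf_{\lambda>\kappa^2}\Big(\lambda\sigma^2+\big\la Q_\lambda(T)^{-1}e^{TA}x_0,e^{TA}x_0\big\ra\Big),\qquad
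\vartheta=\inf\{T>0: F(T)\le\rho^2\}.
\end{equation}
Here $\inf\emptyset=\infty$. In particular, $F\equiv\infty$ and $\vartheta=\infty$ if $\kappa=\infty$.

\begin{Theorem}\label{thm:main}
For any generator $A$, any bounded $B$, $C$, any $x_0\ne0$ and any $\rho,\sigma>0$, the number $\vartheta$ is positive and is the optimal pursuit time in the game \eqref{eq:game}, \eqref{eq:constr}. More precisely:
\begin{enumerate}
\item[(i)] If $\vartheta<\infty$, then $F(\vartheta)\le\rho^2$, and there is $\omega\in L^2(0,\vartheta;U)$ such that
\[
u(t)=Kv(t)+\omega(t)\ \text{ for } t\le\vartheta,\qquad u(t)=0\ \text{ for } t>\vartheta
\]
is a strategy of the pursuer which gives $x(\vartheta)=0$ for every admissible $v$.
\item[(ii)] Evasion is possible on $[0,\vartheta)$, whether $\vartheta$ is finite or infinite.
\item[(iii)] If $\kappa<\infty$, then
\[
\kappa^2\sigma^2+E(T,x_0)\le F(T)\le\big(\kappa\sigma+\sqrt{E(T,x_0)}\,\big)^2 .
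\]
The second inequality is an equality if $CC^*=\kappa^2BB^*$, in particular if $B=C$.
\end{enumerate}
\end{Theorem}

Following Priola and Zabczyk \cite{PZ}, we call the pair $(A,B)$ \emph{null controllable with vanishing energy} if $\inf_{T>0}E(T,z)=0$ for every $z\in H$. Spectral criteria for this property are given in \cite{PZ,PPZ}.

\begin{Theorem}\label{thm:large}
Suppose that $e^{tA}\ne0$ for all $t>0$. Pursuit can be completed from every $x_0\neq 0$ if and only if $\rho>\kappa\sigma$ and $(A,B)$ is null controllable with vanishing energy.
\end{Theorem}

The method also applies to the game with $m$ pursuers
\begin{equation}\label{eq:many}
\dot x_j=Ax_j+Bu_j-Cv,\qquad x_j(0)=x_{j0}\ne0,\qquad j=1,\dots,m,
\end{equation}
where $\|u_j\|\le\rho_j$, $\rho_j>0$ and $\|v\|\le\sigma$. Capture means that $x_j(t)=0$ for some $j$. Strategies are defined as above, with $u=(u_1,\dots,u_m)$ and $x=(x_1,\dots,x_m)$.

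\begin{Theorem}\label{thm:many}
Suppose that $B=C$, $\dim\Ran B\ge m$, and $e^{tA}x_{j0}\ne0$ for all $t$ and $j$. If $\sum_j\rho_j^2\le\sigma^2$, then evasion is possible on $[0,\infty)$. If $\sum_j\rho_j^2>\sigma^2$ and $(A,B)$ is null controllable with vanishing energy, then pursuit can be completed.
\end{Theorem}

Finally we return to $H=\ell^2$, $B=C=\id$, $A=\diag(A_1,A_2,\dots)$. The real square matrices $A_i$ may have arbitrary sizes, and we assume only that
\begin{equation}\label{eq:wp}
\sup_i\sup_{0\le t\le1}\|e^{tA_i}\|<\infty.
\end{equation}
This is exactly the condition under which $\diag(e^{tA_i})$ is a strongly continuous semigroup. It holds in the setting of \cite{RMIK}, since $\|e^{tJ}\|\le e^t$ for every Jordan matrix $J$ with spectrum in the left half plane. Put $W_i(T)=\int_0^Te^{-sA_i}e^{-sA_i^*}ds$, and in the next statement let $x_{i0}$ denote the $i$-th block of $x_0$.

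\begin{Theorem}\label{thm:l2}
Assume \eqref{eq:wp} and let $x_0\ne0$. Then $E(T,x_0)=\sum_i\la W_i^{-1}(T)x_{i0},x_{i0}\ra$. This function of $T>0$ is continuous and strictly decreases from $+\infty$ to a limit $E_\infty(x_0)\ge0$.
\begin{enumerate}
\item[(i)] If $\rho>\sigma+\sqrt{E_\infty(x_0)}$, then the optimal pursuit time is the unique root $\vartheta_1$ of the equation $E(T,x_0)=(\rho-\sigma)^2$. Otherwise evasion is possible on $[0,\infty)$.
\item[(ii)] $E_\infty$ vanishes identically if and only if no $A_i$ has an eigenvalue with positive real part. In this case any finite number of pursuers can complete the pursuit if and only if $\sum_j\rho_j^2>\sigma^2$.
\end{enumerate}
\end{Theorem}

The number $\vartheta_1$ is the guaranteed time of \cite{RMIK}. So evasion before $\vartheta_1$ is possible, as conjectured there. On the other hand, for $\rho\le\sigma$ a pursuer who does not know the future values of $v$ cannot complete the pursuit from any $x_0\ne0$, however stable the system is.

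\section{Evasion from weaker pursuers}\label{sec:evasion}
In this section we prove the following statement about the game \eqref{eq:many}.

\begin{proposition}\label{prop:ev}
Let $\rho\ge0$, $\sigma>0$, and let the pursuers be restricted only by $\sum_j\|u_j\|^2\le\rho^2$. Suppose that there are $k>\rho/\sigma$ and an $m$-dimensional subspace $Y\subset H$ such that
\begin{equation}\label{eq:Y}
|C^*\psi|>k|B^*\psi|\quad\text{for all }\psi\in Y\setminus\{0\}.
\end{equation}
Then evasion is possible on $[0,\infty)$ from any nonzero initial states. In particular, for $m=1$ this is the case whenever $\rho<\kappa\sigma$.
\end{proposition}

We use the weak form of the equation \cite{Ball}: for $\psi\in D(A^*)$ the function $\la x_j(t),\psi\ra$ is locally absolutely continuous, and almost everywhere
\begin{equation}\label{eq:weak}
\frac{d}{dt}\la x_j,\psi\ra=\la x_j,A^*\psi\ra+\la u_j,B^*\psi\ra-\la v,C^*\psi\ra .
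\end{equation}

\subsection{Test vectors}
Let $D$ be the domain of $(A^*)^2$. It is dense in $H$, and we equip it with the norm $|\psi|_D=|\psi|+|A^*\psi|+|(A^*)^2\psi|$.

\begin{lemma}\label{lem:test}
Under \eqref{eq:Y} there is a constant $\Lambda$ with the following property. For any nonzero $z_1,\dots,z_m\in H$ there are a unit vector $\xi\in V$ and $\psi_1,\dots,\psi_m\in D$ such that
\begin{equation}\label{eq:test}
\la z_j,\psi_j\ra>0,\qquad \la\xi,C^*\psi_j\ra\ge1,\qquad |B^*\psi_j|\le1/k,\qquad|\psi_j|_D\le\Lambda .
\end{equation}
\end{lemma}

\begin{proof}
The unit sphere of $Y$ is compact, so \eqref{eq:Y} survives a small perturbation of a basis of $Y$. We may therefore assume that $Y\subset D$. As $C^*$ is injective on $Y$, the set $\Sigma=\{\psi\in Y:|C^*\psi|=\gamma\}$ is compact for each $\gamma>0$. By \eqref{eq:Y} we can fix $\gamma>1$ so close to $1$ that $k|B^*\psi|<1$ on $\Sigma$. Then we fix $\delta>0$ such that
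\[
\delta\|C\|\le\gamma-1,\qquad k\big(|B^*\psi|+\delta\|B\|\big)\le1\quad\text{for all }\psi\in\Sigma .
\]
Put $\Lambda=\delta+\max_\Sigma|\psi|_D$.

Let $z_1,\dots,z_m$ be given. Since $\dim Y=m$, there is $\psi\in\Sigma$ which is orthogonal to $z_2,\dots,z_m$ and satisfies $\la z_1,\psi\ra\ge0$. Since $D$ is a dense subspace, there are $\eta_j\in D$ with $|\eta_j|_D\le\delta$ and $\la z_j,\eta_j\ra>0$. The vectors $\psi_j=\psi+\eta_j$ and $\xi=C^*\psi/\gamma$ satisfy \eqref{eq:test}.
\end{proof}

\subsection{Proof of proposition \ref{prop:ev}}
Choose $\eps_n>0$ with $\rho/k+2(\sum_{n\ge1}\eps_n^2)^{1/2}\le\sigma$, and set
\[
\varphi(t)=\frac1k\Big(\sum_j|u_j(t)|^2\Big)^{1/2}+2\eps_n\quad\text{for }t\in[n-1,n).
\]
Then $\|\varphi\|\le\sigma$. The function $\varphi$ appears only in the estimates, and the evader does not need to know it.

There are constants $M_n$, independent of the controls, such that $|x_j(s)|\le M_n$ whenever $s\le n$ and $\|v\|_s\le\sigma$. Let $|\psi|_D\le\Lambda$, $s\le t\le n$ and $\|v\|_t\le\sigma$. Applying \eqref{eq:weak} to the vector $A^*\psi$ we get
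\begin{equation}\label{eq:osc}
|\la x_j(t)-x_j(s),A^*\psi\ra|\le\Lambda\Big(M_n(t-s)+(\|B\|\rho+\|C\|\sigma)\sqrt{t-s}\Big).
\end{equation}
Divide each interval $[n-1,n]$ into finitely many \emph{stages}, so short that the right hand side of \eqref{eq:osc} is at most $\eps_n$ when $s$ and $t$ lie in the same stage.

Let $[a,b]\subset[n-1,n]$ be a stage. Suppose that all $z_j=x_j(a)$ are nonzero and that $\|v\|_a\le\|\varphi\|_a$; this is true for $a=0$. We shall define $v$ on $[a,b)$ so that no $x_j$ vanishes on $[a,b]$ and $\|v\|_b\le\|\varphi\|_b$. The proposition then follows by induction on the stages.

Take $\xi$ and $\psi_j$ from Lemma \ref{lem:test}, and let
\[
\mathcal N=\{j:\ |\la z_j,A^*\psi_j\ra|\le\eps_n\}.
\]
For $t\in[a,b]$ with $\|v\|_t\le\sigma$, inequality \eqref{eq:osc} gives
\begin{equation}\label{eq:nearfar}
\la x_j(t),A^*\psi_j\ra\ne0\ \text{ if }j\notin\mathcal N,\qquad
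|\la x_j(t),A^*\psi_j\ra|\le2\eps_n\ \text{ if }j\in\mathcal N .
\end{equation}
If $\mathcal N$ is empty, it is enough to take $v=0$. Otherwise put
\[
y(t)=\min_{j\in\mathcal N}\la x_j(t),\psi_j\ra,\qquad r=y(a)>0 .
\]
Divide $[a,b]$ by points $s_l=a+lh$ into equal steps with $2\sigma\sqrt h<r$. The evader tries to restore the level $r$ on every step:
\[
d_l=\max\{r-y(s_l),0\},\qquad v(t)=-\frac{d_l}{h}\,\xi\quad\text{for }t\in[s_l,s_{l+1}).
\]
We claim that on every step
\begin{equation}\label{eq:ind}
d_l\le\sigma\sqrt h,\qquad \|v\|_{s_{l+1}}\le\|\varphi\|_{s_l}.
\end{equation}
This holds for $l=0$, because $d_0=0$. Suppose that it holds for some $l$. Then \eqref{eq:nearfar} is valid up to time $s_{l+1}$, so the pursuers $j\notin\mathcal N$ do not capture during this step. For $j\in\mathcal N$, relations \eqref{eq:weak}, \eqref{eq:test} and \eqref{eq:nearfar} give $\frac d{dt}\la x_j,\psi_j\ra\ge d_l/h-\varphi$ on the step. Hence
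\[
y(t)\ge r-d_l+\frac{t-s_l}{h}\,d_l-\int_{s_l}^t\varphi(s)\,ds,\qquad t\in[s_l,s_{l+1}].
\]
By the Cauchy--Schwarz inequality the integral is at most $\sigma\sqrt h$. Therefore $y(t)\ge r-2\sigma\sqrt h>0$, and the pursuers $j\in\mathcal N$ do not capture either. Taking $t=s_{l+1}$ we find
\[
d_{l+1}\le\int_{s_l}^{s_{l+1}}\varphi(s)\,ds\le\sigma\sqrt h,\qquad \frac{d_{l+1}^2}{h}\le\int_{s_l}^{s_{l+1}}\varphi(s)^2ds .
\]
The energy spent on the next step is $d_{l+1}^2/h$, so \eqref{eq:ind} holds for $l+1$. On the last step \eqref{eq:ind} gives $\|v\|_b\le\|\varphi\|_b$, as required. \qed

\subsection{Safe steps}\label{sec:safe}
We shall also need observation times between which capture is impossible. Let $M=\sup_{s\le1}\|e^{sA}\|$ and $c=M(\|B\|\rho+\|C\|\sigma)$. For $z\ne0$ let $\Delta(z)$ be the largest $\Delta\in(0,1]$ such that
\[
|e^{sA}z-z|+c\sqrt s\le|z|/2\quad\text{for all }s\in[0,\Delta].
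\]
If $x(t)=z$ and the controls are admissible, then $|x(t+s)-z|\le|z|/2$ for $0\le s\le\Delta(z)$. So $x$ does not vanish on $[t,t+\Delta(z)]$. Moreover, the inequality
\[
|e^{sA}z'-z'|\le|e^{sA}z-z|+(M+1)|z'-z|,\qquad 0\le s\le 1,
\]
shows that $\Delta$ is bounded away from zero in a neighbourhood of each $z\ne0$. Consequently,
\begin{equation}\label{eq:zeno}
\text{if }\ t_{n+1}=t_n+\Delta(x(t_n))\ \text{ for all }n\ \text{ and }\ t_n\to\tau<\infty,\ \text{ then }\ x(\tau)=0 .
\end{equation}

\section{Proof of theorem \ref{thm:main}}
If $\kappa=\infty$, then $\vartheta=\infty$ and the theorem follows from Proposition \ref{prop:ev}. From now on $\kappa<\infty$, and $K$ is as in \eqref{eq:K}. Let $\mathcal B$ be the set of admissible controls of the evader. It is convex and weakly compact in $L^2(0,\infty;V)$. Setting $L_Tu=\int_0^Te^{(T-s)A}Bu(s)ds$ for $u\in L^2(0,\infty;U)$, we have
\[
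x(T;u,v)=e^{TA}x_0+L_T(u-Kv),\qquad (L_T^*\psi)(s)=1_{[0,T]}(s)B^*e^{(T-s)A^*}\psi .
\]

\subsection{An open loop problem with a reserve}
For $T>0$ and $v\in L^2(0,\infty;V)$ define
\begin{equation}\label{eq:G}
G_T(v)=\min\{\|u\|_T^2:\ x(T;u,v)=0\}+\kappa^2\big(\sigma^2-\|v\|_T^2\big),
\end{equation}
where $\min\emptyset=\infty$. The last term is the reserve mentioned in the introduction. We call a real valued function on a vector space \emph{quadratic} if its restriction to every affine line is a polynomial of degree at most two.

\begin{lemma}\label{lem:G}
For every $T$, either $G_T\equiv\infty$, or $G_T$ is finite, continuous, quadratic and concave. For every $v$, the value $G_T(v)$ is nonincreasing in $T$ and is at least $\kappa^2(\sigma^2-\|v\|^2)$.
\end{lemma}

\begin{proof}
If $e^{TA}x_0\notin\Ran L_T$, then $G_T\equiv\infty$. Otherwise fix $\omega_0$ with $L_T\omega_0=-e^{TA}x_0$. The controls competing in \eqref{eq:G} form the affine space $Kv+\omega_0+\ker L_T$. Let $P$ be the orthogonal projection of $L^2(0,T;U)$ onto the orthogonal complement of $\ker L_T$. Then
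\[
G_T(v)=\|P(Kv+\omega_0)\|_T^2+\kappa^2\big(\sigma^2-\|v\|_T^2\big).
\]
The homogeneous part of degree two is $\|PKv\|_T^2-\kappa^2\|v\|_T^2\le0$, so $G_T$ is concave.

Let $x(T;u,v)=0$ and $T'>T$. Continue $u$ by $u=Kv$ on $(T,T']$. Then $x(T')=0$ and $\|u\|_{T'}^2-\kappa^2\|v\|_{T'}^2\le\|u\|_T^2-\kappa^2\|v\|_T^2$. This proves monotonicity. The lower bound is obvious.
\end{proof}

A continuous concave function is weakly upper semicontinuous. In particular $G_T$ attains its maximum on $\mathcal B$.

\begin{lemma}\label{lem:closed}
Let $v\in\mathcal B$ and $t_n\to\tau<\infty$. Suppose that controls $u_n$ satisfy
\[
x(t_n;u_n,v)\to0,\qquad \|u_n\|_{t_n}^2+\kappa^2\big(\sigma^2-\|v\|_{t_n}^2\big)\le\rho^2 .
\]
Then $\tau>0$ and $G_\tau(v)\le\rho^2$.
\end{lemma}

\begin{proof}
Replace $u_n$ by zero after $t_n$, and pass to a subsequence converging weakly to some $u$. The adjoint semigroup is strongly continuous, so $L_{t_n}^*\psi\to L_\tau^*\psi$ in norm for each $\psi$, by dominated convergence. Thus $x(t_n;u_n,v)$ converges weakly to $x(\tau;u,v)$, and $x(\tau;u,v)=0$. Since $x_0\ne0$, we have $\tau>0$. Weak lower semicontinuity of the norm gives $\|u\|^2+\kappa^2(\sigma^2-\|v\|_\tau^2)\le\rho^2$.
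\end{proof}

The next elementary fact will be used once for each player.

\begin{lemma}\label{lem:touch}
Let $f\le g$ be quadratic functions on $L^2(0,\infty;V)$, with $g$ concave. If $w$ maximizes $f$ on $\mathcal B$ and $f(w)=g(w)$, then $w$ maximizes $g$ on $\mathcal B$.
\end{lemma}

\begin{proof}
Let $v\in\mathcal B$. The polynomials $\tilde f(s)=f(w+s(v-w))$ and $\tilde g(s)=g(w+s(v-w))$ satisfy $\tilde f\le\tilde g$ on $\RR$ and agree at $0$. Hence $\tilde g'(0)=\tilde f'(0)\le0$. By concavity, $\tilde g(1)\le\tilde g(0)$.
\end{proof}

\subsection{Gramians}
For a bounded operator $L$ from a Hilbert space to $H$ and for $z\in H$ we have
\begin{equation}\label{eq:dual}
\min\{\|w\|^2:\ Lw=z\}=\sup_{\psi\in H}\big(2\la z,\psi\ra-\|L^*\psi\|^2\big).
\end{equation}
Indeed, if $z\in\Ran L$, then the solution $w$ of least norm lies in the closure of $\Ran L^*$, and the right hand side equals $\sup_\psi(2\la w,L^*\psi\ra-\|L^*\psi\|^2)=\|w\|^2$. Conversely, if the right hand side is a finite number $q$, then $|\la z,\psi\ra|\le\sqrt q\,\|L^*\psi\|$ for all $\psi$, and $z\in\Ran L$ by the Riesz theorem. Since $L_TL_T^*=Q(T)$, this justifies the description of $E(T,z)$ in Section \ref{sec:main}.

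\begin{lemma}\label{lem:F}
For every $T>0$ we have $F(T)=\max_{v\in\mathcal B}G_T(v)$.
\end{lemma}

\begin{proof}
For $\mu\ge0$ put $\Phi(\mu)=\sup_v\big(G_T(v)+\mu(\sigma^2-\|v\|_T^2)\big)$, the supremum being over all of $L^2(0,T;V)$. Clearly $\Phi(\mu)\ge\max_{\mathcal B}G_T$. We claim that
\begin{equation}\label{eq:lagr}
\max_{\mathcal B}G_T=\inf_{\mu>0}\Phi(\mu).
\end{equation}
This is trivial if $G_T\equiv\infty$. Otherwise $G_T$ is finite and concave, and the convex constraint $\|v\|_T^2\le\sigma^2$ holds strictly at $v=0$. By the Lagrange multiplier theorem for convex programs \cite[\S8.3]{Lue}, there is $\mu_0\ge0$ with $\Phi(\mu_0)=\max_{\mathcal B}G_T$. Since $\Phi(\mu)\le\Phi(\mu_0)+(\mu-\mu_0)\sigma^2$ for $\mu>\mu_0$, we obtain \eqref{eq:lagr}.

Let $\lambda=\kappa^2+\mu$ with $\mu>0$. We apply \eqref{eq:dual} to the minimum in \eqref{eq:G}, and then take the supremum over $v$ first:
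\begin{align*}
\Phi(\mu)&=\lambda\sigma^2+\sup_{\psi}\sup_v\Big(2\la e^{TA}x_0-L_TKv,\psi\ra-\|L_T^*\psi\|^2-\lambda\|v\|_T^2\Big)\\
&=\lambda\sigma^2+\sup_\psi\Big(2\la e^{TA}x_0,\psi\ra-\|L_T^*\psi\|^2+\lambda^{-1}\|K^*L_T^*\psi\|^2\Big).
\end{align*}
As $K^*B^*=C^*$, the last two terms add up to $-\la Q_\lambda(T)\psi,\psi\ra$. So \eqref{eq:lagr} and \eqref{eq:F} give the lemma.
\end{proof}

We can now prove part (iii). From $0\le CC^*\le\kappa^2BB^*$ we get
\[
(1-\kappa^2/\lambda)Q(T)\le Q_\lambda(T)\le Q(T),
\]
with equality on the left if $CC^*=\kappa^2BB^*$. Writing $E=E(T,x_0)$, we conclude that
\[
E\le\big\la Q_\lambda(T)^{-1}e^{TA}x_0,e^{TA}x_0\big\ra\le\frac{\lambda E}{\lambda-\kappa^2}.
\]
It remains to note that $\inf_{\mu>0}(\kappa^2+\mu)(\sigma^2+E/\mu)=(\kappa\sigma+\sqrt E)^2$.

\subsection{Optimal strategy of the pursuer}
Suppose that $\vartheta<\infty$, and take $T_n\to\vartheta$ with $F(T_n)\le\rho^2$. For every $v\in\mathcal B$ we have $G_{T_n}(v)\le\rho^2$ by Lemma \ref{lem:F}. Lemma \ref{lem:closed} then gives $\vartheta>0$ and $G_\vartheta(v)\le\rho^2$. Thus $F(\vartheta)\le\rho^2$.

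Let $\bar v$ maximize $G_\vartheta$ on $\mathcal B$, and let $\bar u$ be the control of least norm with $x(\vartheta;\bar u,\bar v)=0$. Put $\omega=\bar u-K\bar v$ on $[0,\vartheta]$. Then $e^{\vartheta A}x_0+L_\vartheta\omega=0$, so $u=Kv+\omega$ gives $x(\vartheta)=0$ for every $v$. It remains to show that this $u$ is admissible. The function
\[
g(v)=\|Kv+\omega\|_\vartheta^2+\kappa^2\big(\sigma^2-\|v\|_\vartheta^2\big)
\]
is quadratic and concave. By \eqref{eq:G} we have $G_\vartheta\le g$, with equality at $\bar v$. Lemma \ref{lem:touch} shows that for all $v\in\mathcal B$
\[
\|Kv+\omega\|_\vartheta^2\le g(v)\le g(\bar v)=F(\vartheta)\le\rho^2 .
\]
This proves part (i).

\begin{remark}
Suppose that $\lambda>0$, $\lambda\ge\kappa^2$ and $Q_\lambda(T)\psi=e^{TA}x_0$ for some $\psi\in H$. Put $p(t)=B^*e^{(T-t)A^*}\psi$ and $\omega=-p+\lambda^{-1}KK^*p$. Then $L_T\omega=-e^{TA}x_0$. With $w=v+\lambda^{-1}K^*p$ we have pointwise
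\[
|Kv+\omega|^2-\lambda|v|^2=|p|^2-\lambda^{-1}|K^*p|^2+\big(|Kw|^2-\lambda|w|^2\big).
\]
Hence $\|Kv+\omega\|_T^2\le\lambda\sigma^2+\la Q_\lambda(T)\psi,\psi\ra$ on $\mathcal B$. When $T=\vartheta$ and the right hand side equals $F(\vartheta)$, this is an optimal strategy in closed form.
\end{remark}

\subsection{Optimal strategy of the evader}
We first find one control that works for all $T<\vartheta$ simultaneously, with strict inequality.

\begin{lemma}\label{lem:vstar}
There is $v^0\in\mathcal B$ such that $G_T(v^0)>\rho^2$ for all $T\in(0,\vartheta)$.
\end{lemma}

\begin{proof}
If $G_T\equiv\infty$ for all $T<\vartheta$, any $v^0$ will do. Otherwise, by Lemma \ref{lem:G}, the function
\[
G=\inf_{T<\vartheta}G_T=\lim_{T\uparrow\vartheta}G_T
\]
is finite. It is quadratic, because a pointwise limit of polynomials of degree at most two is such a polynomial. It is weakly upper semicontinuous, being an infimum of such functions. Let $v^0$ maximize $G$ on $\mathcal B$.

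For $T<\vartheta$ we have $F(T)>\rho^2$. So the sets $\{v\in\mathcal B:G_T(v)\ge\rho^2\}$ are nonempty. They are also weakly compact and nested, and hence have a common point. Therefore $G(v^0)\ge\rho^2$.

Suppose that $G_T(v^0)\le\rho^2$ for some $T<\vartheta$. Then $G_T$ is finite and $G_T(v^0)=G(v^0)=\rho^2$. Lemma \ref{lem:touch}, applied to $G\le G_T$, gives $F(T)=G_T(v^0)=\rho^2$. This contradicts $T<\vartheta$.
\end{proof}

The evader starts with the control $v^0$ and observes the state at the times
\[
t_0=0,\qquad t_{n+1}=t_n+\Delta(x(t_n)).
\]
By Section \ref{sec:safe}, there is no capture on any of the intervals $[t_n,t_{n+1}]$. At time $t_n$ the evader computes
\[
q_n=\min\{\|u\|_{t_n}^2:\ x(t_n;u,v^0)=x(t_n)\},\qquad \sigma_n^2=\sigma^2-\|v^0\|_{t_n}^2 .
\]
The pursuer has spent at least $q_n$, and so has at most $\rho^2-q_n$ left. At the first $n$ for which
\begin{equation}\label{eq:switch}
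\rho^2-q_n<\kappa^2\sigma_n^2,
\end{equation}
the evader abandons $v^0$ and applies Proposition \ref{prop:ev} from the state $x(t_n)\ne0$, with resources $\sqrt{\rho^2-q_n}$ and $\sigma_n$. The total energy used by the evader is at most $\sigma^2$, so this rule is a strategy.

If \eqref{eq:switch} holds for some $n$, or if $t_n\to\infty$, then capture never occurs. In the remaining case \eqref{eq:switch} fails for all $n$ and $t_n\to\tau<\infty$. Then $x\ne0$ on $[0,\tau)$, and $x(t_n)\to0$ by \eqref{eq:zeno}. Let $u_n$ attain the minimum $q_n$. We have
\[
x(t_n;u_n,v^0)\to0,\qquad\|u_n\|_{t_n}^2+\kappa^2\sigma_n^2\le\rho^2 .
\]
Lemma \ref{lem:closed} gives $G_\tau(v^0)\le\rho^2$, and then $\tau\ge\vartheta$ by Lemma \ref{lem:vstar}. In all cases $x\ne0$ on $[0,\vartheta)$. This proves part (ii) and completes the proof of Theorem \ref{thm:main}. \qed

\begin{example}
Let $H=U=\RR^2$, $V=\RR$, and
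\[
A=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad B=\id,\qquad C=\begin{pmatrix}1\\0\end{pmatrix},\qquad |x_0|^2=\pi,\qquad\sigma=4 .
\]
Then $\kappa=1$, $E(\pi,x_0)=1$ and $Q_\lambda(\pi)=\pi(1-\frac1{2\lambda})\id$. Hence
\[
F(\pi)=\inf_{\lambda>1}\Big(16\lambda+\frac{2\lambda}{2\lambda-1}\Big)=18 .
\]
So capture by time $\pi$ can be guaranteed exactly when $\rho^2\ge18$. The triangle inequality for $Kv+\omega$, which is the estimate used in \cite{RMIK}, requires $\rho^2\ge25$. A pursuer who knew $v$ in advance would need only $\rho^2\ge(1+2\sqrt2)^2\approx14.66$ to reach $x(\pi)=0$. Neither of these two simpler calculations gives the true threshold.
\end{example}

\section{Proof of theorems \ref{thm:large}, \ref{thm:many} and \ref{thm:l2}}
\subsection{Pursuit from every initial state}
Suppose that $\rho>\kappa\sigma$ and $\inf_TE(T,x_0)=0$. Then $F(T)\le\rho^2$ for some $T$ by Theorem \ref{thm:main}(iii), and pursuit can be completed.

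Conversely, suppose that pursuit can be completed from every $x_0\ne0$. By Theorem \ref{thm:main}, $\kappa<\infty$ and for each $x_0\neq0$ there is $T$ with
\begin{equation}\label{eq:nec}
E(T,x_0)\le\rho^2-\kappa^2\sigma^2 .
\end{equation}
Since $E(T,nx_0)=n^2E(T,x_0)$, applying \eqref{eq:nec} to $nx_0$ for large $n$ gives $\inf_TE(T,x_0)=0$. The kernels of $e^{nA}$, $n=1,2,\dots$, are proper closed subspaces. By Baire's theorem some $x_0$ lies in none of them. For this $x_0$ we have $E(T,x_0)>0$ for all $T$, and \eqref{eq:nec} gives $\rho>\kappa\sigma$. Theorem \ref{thm:large} is proved. \qed

\subsection{Several pursuers}
Let $\rho^2=\sum_j\rho_j^2\le\sigma^2$. The evader begins with $v=0$ and observes the states at the times $t_0=0$, $t_{n+1}=t_n+\min_j\Delta(x_j(t_n))$. There is no capture on these steps.

Suppose first that $x_j(t_n)=e^{t_nA}x_{j0}$ for all $j$ and $n$. If $t_n\to\tau<\infty$, then, as in \eqref{eq:zeno}, some $x_j(\tau)=e^{\tau A}x_{j0}$ vanishes, contrary to the assumption. So $t_n\to\infty$ and there is no capture at all.

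Otherwise, consider the first $n$ at which $x_j(t_n)\ne e^{t_nA}x_{j0}$ for some $j$. This pursuer has spent at least
\[
q=\min\{\|u\|_{t_n}^2:\ L_{t_n}u=x_j(t_n)-e^{t_nA}x_{j0}\}>0 .
\]
Choose $k$ with $\sqrt{\rho^2-q}/\sigma<k<1$, and an $m$-dimensional subspace $Y$ on which $B^*$ is injective. Since $B=C$, condition \eqref{eq:Y} holds. The evader now escapes forever by Proposition \ref{prop:ev}.

Next let $\sum_j\rho_j^2>\sigma^2$, and choose $0<\sigma_j<\rho_j$ with $\sum_j\sigma_j^2>\sigma^2$. The pursuers act in turn, starting at $\tau_0=0$. At time $\tau_{j-1}$, null controllability with vanishing energy provides $\tau_j>\tau_{j-1}$ and a control $\omega_j$ on $[\tau_{j-1},\tau_j]$, of norm at most $\rho_j-\sigma_j$, which steers $x_j(\tau_{j-1})$ to $0$ in the absence of the evader. Put $u_j(t)=v(t)+\omega_j(t)$ for those $t\in[\tau_{j-1},\tau_j]$ at which $\int_{\tau_{j-1}}^t|v|^2ds\le\sigma_j^2$, and $u_j(t)=0$ at all other times. Then $\|u_j\|\le\rho_j$, and $u_j$ does not depend on the future of $v$. Since $\|v\|^2<\sum_j\sigma_j^2$, there is $j$ with $\int_{\tau_{j-1}}^{\tau_j}|v|^2ds\le\sigma_j^2$. For this $j$ we have $x_j(\tau_j)=0$. Theorem \ref{thm:many} is proved. \qed

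\subsection{The game in $\ell^2$}
By \eqref{eq:wp}, the number $N_T=\sup_i\sup_{t\le T}\|e^{tA_i}\|$ is finite for every $T$. The semigroup $\diag(e^{tA_i})$ is continuous on finitely supported vectors, and hence strongly continuous. It consists of injective operators.

The minimum energy problem splits into blocks. In the $i$-th block the constraint reads $\int_0^Te^{-sA_i}u_i(s)ds=-x_{i0}$, so by \eqref{eq:dual} the least energy is
\[
E_i(T)=\la W_i^{-1}(T)x_{i0},x_{i0}\ra .
\]
Thus $E(T,x_0)=\sum_iE_i(T)$. If $x_{i0}\ne0$, then $E_i$ is continuous, strictly decreasing, and tends to $+\infty$ as $T\to0$. The control $u_i(s)=-T_0^{-1}e^{sA_i}x_{i0}$ on $[0,T_0]$ shows that
\[
E_i(T)\le E_i(T_0)\le N_{T_0}^2|x_{i0}|^2/T_0\quad\text{for }T\ge T_0>0 .
\]
So the series converges uniformly on $[T_0,\infty)$. This gives the stated properties of $E(T,x_0)$, and also $E_\infty(x_0)=\sum_i\lim_{T\to\infty}E_i(T)$.

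Here $\kappa=1$, and $F(T)=(\sigma+\sqrt{E(T,x_0)})^2$ by Theorem \ref{thm:main}(iii). Part (i) of Theorem \ref{thm:l2} now follows from parts (i) and (ii) of Theorem \ref{thm:main}.

The function $E_\infty$ vanishes identically if and only if $W_i^{-1}(T)\to0$ as $T\to\infty$ for every $i$. By monotonicity in $T$ and compactness of the unit sphere of a block, the latter means that
\[
\lim_{T\to\infty}\la W_i(T)\eta,\eta\ra=\int_0^\infty|e^{-sA_i^*}\eta|^2ds=\infty\quad\text{for all }\eta\ne0 .
\]
This fails exactly when $-A_i^*$ has an eigenvalue with negative real part, that is, when $A_i$ has an eigenvalue with positive real part. If there is no such eigenvalue for any $i$, then all assumptions of Theorem \ref{thm:many} hold for every $m$. This proves part (ii). \qed

\section{Conclusion}
For one pursuer, $L^2$ constraints and the target $x=0$, the linear autonomous game in Hilbert space is reduced to the scalar minimization \eqref{eq:F}. Capture requires the range condition $\Ran C\subset\Ran B$ and the inequality $\rho\ge\kappa\sigma$. The optimal pursuer uses only the current value of $v$, and the optimal evader uses only samples of the state.

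Theorem \ref{thm:main} applies to interacting blocks, since a bounded perturbation of a generator is again a generator. It also applies to boundary controls whose operators are bounded with values in the extrapolation space $H_{-1}$, because one may take $H_{-1}$ as the state space.

Some problems are not settled here. For several pursuers we found neither the optimal time nor the capture threshold for general $B\ne C$. The rank condition in Theorem \ref{thm:many} is not always necessary, as the results of \cite{IS,IFRP} for special systems show. Finally, our argument uses the fact that the pursuer can keep the state at the target by playing $u=Kv$. This may fail when the target is a general subspace, and that case is not covered.

\end{document}
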